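# Predictors that halt only on the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite sequence is called predictable if a short program forecasts it with a loss close to its predictive complexity. The known estimates for non-predictable sequences assume that the program halts on all possible data. We ask what changes if it has to halt only on the data that occur. Let $n$ be the length of the sequence, $\alpha$ the permitted length of the program, $\gamma$ the permitted excess loss and $b$ the minimax loss per trial. For total programs the simplest non-predictable sequence has Kolmogorov complexity about $\alpha$. We prove that for partial programs and mixable losses this complexity is asymptotically $\alpha\log(n/\alpha)/\log(bn/\gamma)$. For the log-loss function the largest excess loss that a sequence can force drops from about $n-2\alpha$ to $n-(1+o(1))\sqrt{2\alpha n\ln(n/\alpha)}$. The *a priori* semimeasure of the non-predictable sequences keeps its exponent $\alpha$ when $\gamma=o(n)$, and has a strictly larger exponent when $\gamma$ is proportional to $n$.

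## 1 Introduction

V'yugin [14] calls a binary sequence $(\alpha,\gamma)$-predictable if some strategy of complexity at most $\alpha$ comes within $\gamma$ of its predictive complexity. His bounds give a simple picture. The non-predictable sequences of length $n$ have *a priori* semimeasure about $2^{-\alpha}$, and a single sequence of complexity about $\alpha$ already has this weight. The tolerance $\gamma$ hardly matters until it approaches the loss $bn$ of the trivial strategy.

The diagonal construction behind this picture waits for each strategy to halt on every input of length at most $n$. A forecaster does not need that much, since only one of these sequences will be observed. So it is natural to ask: *which sequences remain non-predictable if the strategy may diverge on data that never occur?*

Such a strategy can wait for enough simple explanations of the observed past to appear. In this way it extracts from the data information that would otherwise have to be written in its program. We determine how much it gains. For example, every sequence of complexity $k=o(n)$ can be predicted with one per cent of the trivial loss by a partial program of length $O(k/\log(n/k)+\log n)$, whereas a total program may need about $k$ bits. We also find the best constant in the leading term.

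For total strategies and the log-loss function, the possible trade-offs between complexity and loss were described by Vereshchagin and Vitányi [10]. Vovk [12] has recently refined the estimates for the measure of non-stochastic objects, and Legg [6] discusses the complexity that predictors of infinite computable sequences must have.

The closest work on partial strategies concerns infinite sequences. Merkle [8] proved that a sequence whose prefixes have complexity $O(\log n)$ is not partial computably random. Muchnik [9] showed that this fails if $\log n$ is multiplied by any computable unbounded non-decreasing function; both results are presented in [3, Section 4.1]. V'yugin [15] generates, by a probabilistic algorithm, infinite sequences on which partial forecasters are badly calibrated. Muchnik's construction spends $O(\log n)$ bits on each strategy that it defeats. In our problem this gives the bound $O(2^\alpha\log n)$, which is vacuous for $\alpha\ge\log n$, against the trivial lower bound $\alpha-O(1)$. Theorem 1 closes this exponential gap.

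We use several ideas from elsewhere. Waiting for an enumeration of simple sequences goes back to [8, 9], and prediction by majority vote to Barzdin and Freivald [2]. The denominator $\log(bn/\gamma)$ is the rate-distortion function of a Poisson process under the queueing distortion; see Coleman, Kiyavash and Subramanian [4], who build on Anantharam and Verdú [1]. Our Lemma 2 is a discrete worst-case version of that result. A worst-case theorem for a related distortion is given in [5].

Sections 2 and 3 contain the definitions and the known facts. The results are stated in Sections 4 and 5 and proved in Section 6. Two routine facts about mixable games are checked in Section A.

## 2 Partial strategies and predictive complexity

A loss function $\lambda(\omega,p)\in[0,\infty]$ is defined for outcomes $\omega\in\{0,1\}$ and predictions $p\in[0,1]$. We suppose that $e^{-\lambda(\omega,p)}$ is a computable function, and we keep the conditions of [14], with the best constant in the second:

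- (i) $\lambda(0,0)=\lambda(1,1)=0$;
- (ii) $b=\min_p\max_\omega\lambda(\omega,p)$ is positive;
- (iii) $\lambda$ is $\eta$-mixable for some computable $\eta>0$, that is, the following set is convex:
$$\mathcal C=\{(s_0,s_1):\ \exists p\ \forall\omega\ \ s_\omega\le e^{-\eta\lambda(\omega,p)}\}.$$

Here $\log$ is the binary logarithm, and $c_\eta=(\ln2)/\eta$. The number $b$ is finite and computable. A prediction attaining it is called *neutral*. The square loss has $b=1/4$. The log-loss function has $b=1$ and $\eta=\ln 2$.

A *partial strategy* is a partial recursive function $S$ from finite binary sequences to rational predictions. If $S$ is defined on all proper prefixes of $x=x_1\dots x_n$, then
$$\mathrm{Loss}_S(x)=\sum_{i=1}^n\lambda(x_i,S(x_1\dots x_{i-1})).$$
Otherwise $\mathrm{Loss}_S(x)=\infty$. We write $K$ for prefix complexity, and $K(S)$ for the least complexity of a program for $S$. Rounding real predictions to rational ones adds at most $1$ to the total loss and $O(1)$ to the complexity (Section A.1), so the restriction to rationals is harmless.

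Vovk's aggregating algorithm [11] effectively turns $S_1,\dots,S_N$ into a partial strategy $S$ such that
$$\mathrm{Loss}_S(x)\le\min_j\mathrm{Loss}_{S_j}(x)+c_\eta\log N+1,\tag{1}$$
provided that *all* the $S_j$ are defined on the proper prefixes of $x$.

The predictive complexity $KG$ is the smallest, up to an additive constant, upper semicomputable superloss process [13, 14]. We use the following properties from [14], where $S$ is total:
$$0\le KG(x)\le c_\eta K(x)+O(1),\qquad KG(x)\le \mathrm{Loss}_S(x)+c_\eta K(S)+O(1).\tag{2}$$

Let $E^n_{\alpha,\gamma}$ be the set of all $x$ of length $n$ such that
$$\mathrm{Loss}_S(x)-KG(x)>\gamma$$
for every partial strategy $S$ with $K(S)\le\alpha$. The same definition with total strategies gives the set $D^n_{\alpha,\gamma}\supseteq E^n_{\alpha,\gamma}$ studied in [14].

## 3 A priori semimeasure

Let $M$ be Levin's *a priori* semimeasure, and let $M(A)=\sum_{x\in A}M(x)$ for $A\subseteq\{0,1\}^n$. The predictive complexity for the log-loss function is $KL=-\log M$. For $x$ of length $n$ we have [7]
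$$KL(x)=K(x)+O(\log n).\tag{3}$$

Theorem 1 of [14] and (3) give a sequence with $K(x)\le\alpha+O(\log n)$ that lies in $D^n_{\alpha,\gamma}$ for $\gamma=bn-2c_\eta\alpha-O(\log n)$. Theorem 2 of [14] gives, after rounding,
$$M(D^n_{\alpha,2})\le2^{-\alpha+O(\log n)}\qquad(\alpha\le n).\tag{4}$$

In Theorems 1–3 the integers $\alpha$ and $\gamma$ are arbitrary functions of $n\to\infty$, and we assume that
$$\alpha/\log n\to\infty,\qquad\alpha/n\to0.\tag{5}$$

## 4 Non-predictable sequences

**Theorem 1** *Let the loss function satisfy (i)–(iii). If $\gamma\ge\alpha$ and $\limsup\gamma/n<b$, then $E^n_{\alpha,\gamma}$ is non-empty for large $n$, and*
$$\min\{K(x):x\in E^n_{\alpha,\gamma}\}=(1+o(1))\,\alpha\,\frac{\log(n/\alpha)}{\log(bn/\gamma)}.$$

Thus the tolerance now enters the leading term, and the loss function enters only through $b$. The theorem is assembled from three propositions, which do not assume (5). The first constructs a hard sequence.

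**Proposition 1** *Let $\alpha,m,g\le n$ be positive integers such that $\ln(1+m/g)\le\eta b$ and*
$$m\log\frac{n+m}{g+m}\ge\alpha+\log n+3.$$
*Then some $x$ of length $n$ has $K(x)\le m\log(2en/m)+O(\log n)$ and satisfies $\mathrm{Loss}_S(x)\ge bg$ for every partial strategy $S$ with $K(S)\le\alpha$.*

The other two construct short predictors, for large and for moderate tolerances.

**Proposition 2** *Let positive integers $n,k,g$ vary so that $g<n$, $n/k\to\infty$ and $\log(n/g)=o(\log(n/k))$. For every $x$ of length $n$ with $K(x)\le k$ there is a partial strategy $S$ with*
$$K(S)\le(1+o(1))\,k\,\frac{\log(n/g)}{\log(n/k)}+O(\log n),\qquad \mathrm{Loss}_S(x)\le(b+o(1))g.$$
*The same holds if $K(x|z)\le k$ and $S$ receives $z$ as an additional input.*

**Proposition 3** *Fix $0<\sigma<\sigma'<1$, and let $k\ge1$ and $n/k$ be sufficiently large. For every $x$ of length $n$ with $K(x)\le k$ there is a partial strategy $S$ with*
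$$K(S)\le\sigma'k+O(\log n),\qquad \mathrm{Loss}_S(x)\le n(k/n)^{\sigma}.$$

Next we ask how close to $bn$ the tolerance can be. Under the log-loss function, a sequence can force the excess loss $n-2\alpha-O(\log n)$ on all total strategies of complexity at most $\alpha$. For partial strategies the second term has a different order.

**Theorem 2** *For the log-loss function, with the minimum taken over partial strategies,*
$$\max_{x\in\{0,1\}^n}\ \min_{K(S)\le\alpha}\bigl(\mathrm{Loss}_S(x)-KL(x)\bigr)=n-(1+o(1))\sqrt{2\alpha n\ln(n/\alpha)}.$$

## 5 How rare are non-predictable sequences?

By (3), Theorem 1 gives the largest *a priori* weight of a single non-predictable sequence. The whole set can be much heavier. For $0\le\varepsilon<1$ put
$$\psi(\varepsilon)=\sup_{0<u<1}\bigl(\log(2-u)+\varepsilon\log u\bigr)=1+\varepsilon+\varepsilon\log\varepsilon-(1+\varepsilon)\log(1+\varepsilon).$$
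This function is positive, and $\psi(0)=1$.

**Theorem 3** *Let the loss function satisfy (i)–(iii). If $\gamma\ge2$ and $\gamma/(bn)\to\varepsilon\in[0,1)$, then*
$$2^{-(1+o(1))\alpha/\psi(\varepsilon)}\le M(E^n_{\alpha,\gamma})\le2^{-(1+o(1))\alpha/(1-\varepsilon)}.$$
*In particular, $M(E^n_{\alpha,\gamma})=2^{-(1+o(1))\alpha}$ if and only if $\varepsilon=0$.*

Theorems 1 and 3 together give the following.

**Corollary 1** *Let $\alpha=n^{o(1)}$ satisfy (5), and let $\gamma=\lfloor n^s\rfloor$ with $0<s<1$. Then*
$$M(E^n_{\alpha,\gamma})=2^{-(1+o(1))\alpha},\qquad\max_{x\in E^n_{\alpha,\gamma}}M(x)=2^{-(1+o(1))\alpha/(1-s)}.$$

For total strategies the two exponents coincide, so coin tossing does not help in producing non-predictable data. Against partial strategies it does. In the setting of the corollary, the proof of Theorem 3 gives a probabilistic program of length about $\alpha$ that produces such data with probability at least $1/2$. A deterministic program needs length about $\alpha/(1-s)$.

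We leave open the exact exponent in Theorem 3 for $\varepsilon>0$, and the analogue of Theorem 2 for other loss functions.

## 6 Proofs

### 6.1 Proof of Proposition 1

Each of the fewer than $2^{\alpha+1}$ descriptions of length at most $\alpha$ defines a partial strategy, possibly nowhere defined. Simulate all of them on all inputs in parallel. We say that $S$ *has passed* $y$ if it has already halted on all proper prefixes of $y$. Put
$$v=\frac m{g+m},\qquad u=1-v,\qquad\zeta=\frac{\ln(1/u)}b\le\eta,\qquad w_S(y)=e^{-\zeta\,\mathrm{Loss}_S(y)}.$$

Consider the tree whose nodes are the tuples $(d_1,\dots,d_i)$ of non-negative integers with $i\le n$ and sum at most $m$. It has $\binom{n+m}m$ leaves. Let $\delta$ be the reciprocal of the number of its nodes.

We traverse the tree depth first, visiting the children $\nu d$ of a node $\nu$ in *decreasing* order of $d$. The simulation advances only while we stay at a leaf. Each node of depth $i$ receives a label in $\{0,1\}^i$, starting with the empty label at the root.

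- On entering a child of a node labelled $y$, we give it a label $y\omega$ such that
$$\sum_S w_S(y\omega)\le u\sum_S w_S(y)+\delta.\tag{6}$$
Both sums are over the strategies that have by now halted on $y$ and all its prefixes. By Lemma 3 (Section A.2), some $\omega$ satisfies (6) without $\delta$. Hence a suitable $\omega$ can be found effectively.
- At a leaf labelled $x$, we wait until some $S$ has passed $x$ and is found to satisfy $w_S(x)>u^g$, that is, $\mathrm{Loss}_S(x)<bg$.

If we wait at some leaf forever, its label is the required sequence. Indeed, it is determined by $n,m,g,\alpha$ and the number of the leaf, and $\binom{n+m}m\le(2en/m)^m$.

Suppose instead that the traversal ends. For a node $\nu$ labelled $y$, let $\Phi(\nu)$ be the sum of $w_S(y)$ over the strategies that have passed $y$ when we finally leave $\nu$.

Let $\nu$ have children $\nu D,\dots,\nu0$. Let $H_d$ be the sum of $w_S(y)$ over the strategies that have halted on $y$ and all its prefixes when we leave $\nu d$. Let $H_{D+1}$ be the same sum at the moment when we enter $\nu D$. Apply (6) to the strategies counted in $H_{d+1}$, and $w_S(y\omega)\le w_S(y)$ to those that halt later. This gives
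$$\Phi(\nu d)\le uH_{d+1}+\delta+(H_d-H_{d+1})=H_d-vH_{d+1}+\delta.$$
After multiplication by $v^d$ these bounds telescope:
$$\sum_{d=0}^Dv^d\Phi(\nu d)\le H_0+(D+1)\delta\le\Phi(\nu)+(D+1)\delta.$$
Applying this from the root down, we obtain
$$\sum_{\text{leaves}}v^{d_1+\dots+d_n}\,\Phi(d_1,\dots,d_n)\le2^{\alpha+1}.$$

Every term on the left is at least $v^mu^g$. Since $m$ is a mode of the binomial distribution with parameters $g+m$ and $v$, we have $\binom{g+m}m v^mu^g\ge1/(g+m+1)\ge 1/(3n)$. Therefore
$$\Bigl(\frac{n+m}{g+m}\Bigr)^m\le\binom{n+m}m\Big/\binom{g+m}m\le3n\,2^{\alpha+1},$$
contrary to the hypothesis. $\square$

### 6.2 Polls

A *guessing rule* is a partial strategy with values in $\{0,1\}$. The following lemma converts its mistakes into loss.

**Lemma 1** *Let a guessing rule be defined on all proper prefixes of $x\in\{0,1\}^n$. Suppose that its mistakes lie in a set $Z\subseteq[1,n]$ which is a union of at most $r$ intervals, where $1\le r\le n/4$. From the rule, $n$ and $r$ one can construct a partial strategy whose loss on $x$ is at most $b|Z|+O(r\log(n/r))$.*

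*Proof.* There are at most $(en/2r)^{2r}$ such unions of intervals. To each we assign the strategy that predicts neutrally inside it and follows the rule outside it. Now apply (1) and (i). $\square$

Let $K(x)\le k$, and enumerate without repetitions all sequences of length $n$ and complexity at most $k$. In the conditional case of Proposition 2 we use complexity given $z$, and nothing else changes. Let $c(i)$ be the number of sequences in the complete list that begin with $x_1\dots x_i$. Fix an integer $B\ge4$ and put
$$m=\lceil(k+1)/\log B\rceil\le k.$$

The *poll of level $l$* at trial $i$ runs the enumeration until $B^l$ extensions of $x_1\dots x_{i-1}$ have appeared. It then outputs the majority value of their $i$-th bits, with ties resolved to $0$. It halts if and only if $c(i-1)\ge B^l$. So it halts exactly at the trials $i\le T_l$, for certain integers
$$0=T_m\le\dots\le T_1\le T_0=n.$$
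We have $c(T_l)<B^l$ for $l\ge1$. Below, *time $t$* means the moment after trial $t$.

For $i\le T_l$ let $v_l(i)$ be the number of wrong votes in the poll, and put
$$V_l(t)=\sum_{t<i\le T_l}v_l(i).$$
Clearly $v_{l-1}(i)\le v_l(i)\le c(i-1)-c(i)$. Hence
$$V_l(t)<B^{l'}\quad\text{whenever } l'\ge1\text{ and }t\ge T_{l'}.\tag{7}$$
A mistake requires at least $B^l/2$ wrong votes, so
$$\text{the polls of level } l\text{ make at most }2V_l(t)/B^l\text{ mistakes in }(t,T_l].\tag{8}$$

A rule that knew all the $T_l$ could use level $l$ in $(T_{l+1},T_l]$, and would make at most $2Bm$ mistakes. But exact knowledge is too expensive. Our rules will know these times approximately, and must never leave a level too late.

### 6.3 Proof of Proposition 2

**Lemma 2** *Let $1\le g<n$ and $1\le m\le n$. One can compute a family of at most $\lceil4n^2(n/g)^m\rceil$ integer vectors with the following property. For all integers $0\le t_1\le\dots\le t_m\le n$ the family contains a vector $(a_1,\dots,a_m)$ such that $a_j\le t_j$ for all $j$, and $\bigcup_j(a_j,t_j]$ contains at most $g$ of the integers $1,\dots,n$.*

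*Proof.* Fix $(t_j)$. Take any non-negative integers $s_1,\dots,s_m$ with sum at most $g$. Extend both sequences to all integer indices by $t_{j+m}=t_j+n$ and $s_{j+m}=s_j$, and put
$$a_j=\min_{i\ge j}\,(t_i-s_j-\dots-s_i).$$
These are the departure times of a periodic queue run backwards in time. Since $g<n$, the minimum is attained at some $i<j+m$. We have
$$a_{j+m}=a_j+n,\qquad a_j+s_j=\min(t_j,a_{j+1}).\tag{9}$$

Suppose that $i\in(a_j,t_j]$, and let $j'\ge j$ be the largest index with $a_{j'}<i$. Then $i\le\min(t_{j'},a_{j'+1})$, so $i\in(a_{j'},a_{j'}+s_{j'}]$. The union of the latter intervals has period $n$ and contains at most $g$ integers per period. Thus $(a_1,\dots,a_m)$ is suitable for $(t_j)$.

By (9), this vector and $(t_j)$ determine $(s_j)$. So we have found $\binom{g+m}m$ distinct suitable vectors. They all lie in the set given by
$$-g\le a_1\le n,\qquad a_1\le\dots\le a_m\le a_1+n,$$
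which has at most $2n\binom{n+m}m$ elements. A random element of this set is therefore suitable with probability at least $(g/n)^m/(2n)$.

A random family of the stated size fails for a given $(t_j)$ with probability at most $e^{-2n}$. There are at most $2^{2n}$ vectors $(t_j)$. So a good family exists, and exhaustive search finds one. $\square$

Put $\rho=\log(n/k)$ and $B=\lfloor g/(k\rho^2)\rfloor$. Then $\log B\sim\rho$. Apply Lemma 2 to $T_m\le\dots\le T_1$, and denote the resulting approximations by $T'_l\le T_l$.

At trial $i$ our rule uses the largest level $l\ge1$ with $i\le T'_l$, or level $0$ if there is none. All these polls halt. The complexity of the rule is at most $m\log(n/g)+O(\log n)$, which is the required bound.

Outside $\bigcup_l(T'_l,T_l]$ the rule agrees with the rule that knows all the $T_l$, so it makes at most $2Bm$ mistakes there. Put $r=\lceil3g/\rho^2\rceil\ge m+2Bm$. All mistakes lie in a union of at most $r$ intervals of total size at most $g+r$. Since $\log(n/r)=O(\rho)$, Lemma 1 gives the loss $bg+O(g/\rho)$. $\square$

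### 6.4 Proof of Proposition 3

Here the time to change level will be described in one of two ways: by a number of wrong votes, or by a number of trials. We take the cheaper description at each stage.

Choose integers $2\le a<f$ such that $\kappa=1-a/f$ satisfies $\sigma<\kappa$ and $\kappa(1+1/a)<\sigma'$. Put
$$B=\lceil(n/k)^{1/f}\rceil,\qquad F=B^a.$$
Call a time $t$ *good for level $l$* if $V_l(t)\le FB^l$. All later times are then good as well. By (8), a run of polls of level $l$ that starts at a good time and ends by $T_l$ makes at most $2F$ mistakes.

*The counting step.* Let $l\ge1$, and let $t\le T_l$ be good for level $l$. Put
$$U=FB^{l-1}/2,\qquad q=\Bigl\lfloor U^{-1}\sum_{t<i\le T_l}v_{l-1}(i)\Bigr\rfloor\le2B.$$
Let $t^*\in[t,T_l]$ be the first time with $\sum_{t<i\le t^*}v_{l-1}(i)\ge qU$. A rule that knows $t$, $l$ and $q$ recognises $t^*$ when it arrives. By (7),
$$V_{l-1}(t^*)<U+B^l\le FB^{l-1},$$
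so $t^*$ is good for level $l-1$.

*Stages.* A stage starts at a time $s$ with an integer parameter $l$ such that $1\le l+a\le m$ and $s\ge T_{l+a}$. The first stage has $s=0$ and $l=m-a$. Everything is cut off after trial $n$.

If $l\le0$, then $s$ is good for level $0$ by (7), and we use that level to the end. If $l\ge1$ and $s\ge T_l$, the stage is empty. We then put $d=\Lambda=0$ and pass to the parameter $l-a$.

In the remaining case $s<T_l$, and $s$ is good for level $l$ by (7). Write
$$\tau_j=T_{l-j},\qquad\Lambda=\tau_0-s,\qquad t_{-1}=s.$$
Repeated counting steps give times $t_j\in[t_{j-1},\tau_j]$ that are good for the levels $l-j-1$, where $0\le j<l$. Put
$$L_j=\max(F,\tau_j-t_j),\qquad h_j=\lfloor\log(L_j/F)\rfloor,\qquad U_j=F2^{h_j}\in(L_j/2,L_j].$$
Let $d$ be the first $j$ such that $L_j=F$, or $j=l-1$, or $\tau_{j+1}-\tau_j\ge L_j$. For $1\le j\le d$ we then have
$$\tau_j-t_{j-1}<2L_{j-1},\qquad L_j\le2L_{j-1}.\tag{10}$$

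The rule runs through the levels $l,\dots,l-d$ according to one of two plans. Each plan is specified by integers $q_0,\dots,q_d$, and its *price* is $\sum_j\log(q_j+1)$.

*Plan 1* uses the counting steps and leaves level $l-j$ at time $t_j$. Its price is at most $(d+1)(\log B+2)$.

*Plan 2* leaves level $l-j$ at time $t'_j=t'_{j-1}+q_jU_j$. Here $t'_{-1}=s$, and $q_j\ge0$ is the largest integer for which $t'_j\le\tau_j$. Thus $t'_j>\tau_j-L_j$. If $L_j>F$, and in particular if $j<d$, then $t'_j>t_j$, so $t'_j$ is good for the next level. From $L_0\le\Lambda+F$ and (10) we get
$$q_0+1\le3(\Lambda+F)/L_0,\qquad q_j+1\le6L_{j-1}/L_j\quad(1\le j\le d).$$
The product telescopes and $L_d\ge F$, so the price is at most $\log(1+\Lambda/F)+3(d+1)$.

Either plan ends at a time in $[\tau_d-L_d,\tau_d]$. The stage closes with a run of $0$, $U_d$ or $2U_d$ trials, the shortest of these that reaches $\tau_d$. This run ends by $\tau_d+L_d$.

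If $L_d=F$, the closing run has at most $F$ trials, and the rule simply guesses $0$. Otherwise the rule uses level $l-d-1$, for which the current time is good. These polls halt, because either $l-d-1=0$ or $\tau_{d+1}\ge\tau_d+L_d$.

The time is now at least $T_{l-d}$, and the next stage has parameter $l-d-a$. Summing over the stages with $l\ge1$, we have
$$\sum(d+a)\le m,\qquad\sum\Lambda\le n.\tag{11}$$

*The loss.* A stage contains at most $d+2\le d+a$ runs. So the total number of mistakes is at most
$$2F(m+1)=O\bigl(n(k/n)^\kappa\bigr).$$
Lemma 1, with intervals of length one, gives the loss $O(n(k/n)^\kappa\log(n/k))$. This is at most $n(k/n)^\sigma$ when $n/k$ is large.

*The complexity.* The lower of the two prices is at most their average with weights $\kappa$ and $1-\kappa$. We have
$$\log(1+\Lambda/F)\le(f-a)\log B+\log(1+\Lambda/B^f),\qquad(1-\kappa)(f-a)=\kappa a.$$
So the cheaper plan has price at most
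$$\kappa(d+1+a)\log B+\log(1+\Lambda/B^f)+3(d+1).$$
Since $n\le kB^f\le mB^f\log B$, concavity and (11) give
$$\sum\log(1+\Lambda/B^f)\le m\log(1+\log B).$$
Also $d+1+a\le(1+1/a)(d+a)$. The total price is therefore at most
$$\kappa(1+1/a)\,m\log B+O(m\log\log B).\tag{12}$$

Encode each $q_j$ in a self-delimiting way with $\log(q_j+1)+O(\log(2+\log(q_j+1)))$ bits. For each stage we also record its type, the plan, $d$, the closing multiple, $h_0$, and the numbers $h_{j-1}-h_j+1$ for $1\le j\le d$. The last numbers are non-negative by (10).

These auxiliary data are $O(m)$ integers. Their sum is $O(m\log B)$, because $h_0\le\log(1+\Lambda/F)$. By concavity, their codes and the overhead in the codes of the $q_j$ take $O(m\log\log B)$ bits in all.

Hence (12), plus $O(\log n)$, bounds the complexity of the rule. Since $m\log B\le k+1+\log B$, this is at most $\sigma'k+O(\log n)$ when $B$ is large. $\square$

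### 6.5 Proof of Theorem 1

Put $k^*=\alpha\log(n/\alpha)/\log(bn/\gamma)$, and fix a small $\delta>0$. The hypotheses imply
$$(1-o(1))\alpha\le k^*=O(\alpha\log(n/\alpha)).$$

*Upper bound.* Let $\gamma'=\gamma+\alpha\log^2(n/\alpha)$. Then $\log(bn/\gamma')\sim\log(bn/\gamma)$. Indeed, when $\gamma\ge\alpha\log^3(n/\alpha)$ we have $\gamma'\sim\gamma$, and $\log(bn/\gamma)$ is bounded away from zero. Otherwise both logarithms are asymptotic to $\log(n/\alpha)$.

Take
$$g=\lceil\gamma'/b\rceil,\qquad m=\lceil(1+\delta)\alpha/\log(bn/\gamma)\rceil.$$
Then $m\to\infty$, $m/g\to0$, and
$$m\log\frac{n+m}{g+m}\ge(1+\delta-o(1))\alpha.$$
Proposition 1 gives a sequence $x$ with $K(x)\le(1+\delta+o(1))k^*$ on which every partial strategy of complexity at most $\alpha$ loses at least $\gamma'$. By (2), $KG(x)=O(k^*)<\gamma'-\gamma$. So $x\in E^n_{\alpha,\gamma}$.

*Lower bound.* Let $K(x)\le k=\lfloor(1-\delta)k^*\rfloor$, and note that $\log(n/k)\sim\log(n/\alpha)$. As $KG\ge0$, it suffices to find $S$ with $K(S)\le\alpha$ and $\mathrm{Loss}_S(x)\le\gamma$. Passing to a subsequence, we may assume that
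$$\log(bn/\gamma)/\log(n/\alpha)\to\sigma_0\in[0,1].$$

- If $\sigma_0=1$, then $k\le(1-\delta/2)\alpha$ for large $n$, and the program can contain $x$ itself.
- If $0<\sigma_0<1$, then $k\sim(1-\delta)\alpha/\sigma_0$ and $\gamma=n(k/n)^{\sigma_0+o(1)}$. Apply Proposition 3 with $\sigma_0<\sigma<\sigma'<\min(1,\sigma_0/(1-\delta))$.
- If $\sigma_0=0$, apply Proposition 2 with $g=\lfloor(1-\delta')\gamma/b\rfloor$. Here $\delta'>0$ is a constant so small that $\log(n/g)\le(1+\delta)\log(bn/\gamma)$ for large $n$. The loss is below $\gamma$, and $K(S)\le(1-\delta^2+o(1))\alpha$.

Since $\delta$ is arbitrary, the theorem follows. $\square$

### 6.6 Proof of Theorem 2

Put $R=\sqrt{2\alpha n\ln(n/\alpha)}$, so that $\alpha=o(R)$ and $R=o(n)$. Fix a small $\delta>0$.

*A hard sequence.* Take $m=\lceil R/\log(n/\alpha)\rceil$ and $g=n-\lceil(1+\delta)R/2\rceil$. Then
$$m\log\frac{n+m}{g+m}\sim\frac{m(n-g)}{n\ln2}\sim(1+\delta)\alpha,\qquad m\log\frac{2en}m\sim\frac R2.$$
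By Proposition 1 and (3), some sequence forces an excess loss of at least $n-(1+\delta/2+o(1))R$.

*A strategy for an arbitrary $x$.* If $K(x)\ge R$, the constant prediction $1/2$ has excess loss at most $n-R+O(\log n)$. Otherwise put $k=\max(K(x),\delta R)$. Then $\alpha n\ln(n/k)\sim R^2/4$.

Fix $\varepsilon<1$ with $(1-\varepsilon)/\ln(1/\varepsilon)>1-\delta$, and put
$$r=\Bigl\lceil\frac{k\log(1/\varepsilon)}{(1-\delta)\,\alpha\log(n/k)}\Bigr\rceil.$$
We have $r\to\infty$ and $\log n=o(k/r)$.

Cut $x$ into $r$ consecutive blocks of length $n'=\lfloor n/r\rfloor$ and a remainder. By the chain rule for complexity [7], the complexities of the blocks, each conditional on the preceding prefix, sum to at most $k+O(r\log n)$. So one block has conditional complexity at most an integer $k'\sim k/r$. Note that $n'/k'\sim n/k$.

On this block use the conditional form of Proposition 2 with $g=\lfloor\varepsilon n'\rfloor$. The condition is available, since the strategy has read it. Elsewhere predict $1/2$. The resulting strategy has complexity at most $(1-\delta+o(1))\alpha$, and
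$$n-\mathrm{Loss}_S(x)\ge(1-\varepsilon-o(1))\frac nr\ge(1-2\delta)\frac{R^2}{4k}.$$
Also $KL(x)\ge k-\delta R-O(\log n)$. Since
$$(1-2\delta)\frac{R^2}{4k}+k\ge\sqrt{1-2\delta}\,R,$$
the excess loss is at most $n-(\sqrt{1-2\delta}-\delta-o(1))R$. Now let $\delta\to0$. $\square$

### 6.7 Proof of Theorem 3

*Upper bound.* For $\varepsilon=0$ this follows from (4). For $\varepsilon>0$ fix a small $\delta>0$ and positive integers $j,r$ with $j/r<\varepsilon$. Put
$$k=\lfloor(1-\delta)\alpha/(1-j/r)\rfloor.$$
By (4), it suffices to prove that $E^n_{\alpha,\gamma}\subseteq D^n_{k,2}$ for large $n$.

Let $Q$ be total, with $K(Q)\le k$ and $\mathrm{Loss}_Q(x)\le KG(x)+2$. Enumerate the descriptions of length at most $k$ whose strategies halt on all inputs shorter than $n$. This gives a list $Q_1,\dots,Q_N$ that contains $Q$, with $N<2^{k+1}$.

Cut $x$ into $r$ blocks of length at most $\lceil n/r\rceil$. Let $\ell_i=O(n)$ be the least integer exceeding the loss of $Q$ on block $i$. We include all the $\ell_i$ in our program.

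After reading block $i$, our strategy searches the list for a member whose loss on that block is less than $\ell_i$. On the data $x$ this search halts. Put $s_0=0$, and let $s_i$ be the maximum of $s_{i-1}$ and the index found. Put
$$R_i=N+1-s_i,\qquad d_i=\log(R_{i-1}/R_i).$$
Then $d_i\ge0$ and $\sum_i d_i\le k+1$.

The interval $[s_i,N]$ contains a number $s=s_{i-1}+q2^h$ with $h=\lfloor\log R_i\rfloor$ and $0\le q\le2^{d_i+1}$. The strategy already knows $s_{i-1}$ before block $i$, so $d_i+O(\log n)$ bits tell it $s$. Aggregating $Q_1,\dots,Q_s$ on block $i$ then gives a loss of at most $\ell_i+O(k)$ there.

We do this on all blocks except the $j$ blocks with the largest $d_i$, where we predict neutrally. The complexity is at most
$$(1-j/r)(k+1)+O(\log n)\le\alpha.$$
The loss is at most $KG(x)+bnj/r+O(\alpha)\le KG(x)+\gamma$, as required.

*Lower bound.* We repeat the construction of Section 6.1 with blocks in place of bits, and fill some of the blocks with noise. Fix $\delta>0$ and a rational $u\in(0,1)$ such that
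$$(1+\delta)\bigl(\log(2-u)+\varepsilon\log u\bigr)>\psi(\varepsilon).\tag{13}$$
Put
$$N=\Bigl\lceil\frac{(1+\delta)\alpha}{\psi(\varepsilon)}\Bigr\rceil,\qquad L=\Bigl\lfloor\frac nN\Bigr\rfloor,\qquad\gamma'=\gamma+\lceil\sqrt{\alpha n}\,\rceil,$$
$$\zeta=\frac{\ln(1/u)}{bL},\qquad\theta=\frac\zeta\eta,\qquad\delta_0=\frac{u^N}N.$$
Then $\theta\to0$ and $\gamma'/(bL)=(\varepsilon+o(1))N$. Let $w_S(y)=e^{-\zeta\,\mathrm{Loss}_S(y)}$. Let $\mu$ be the Bernoulli distribution on blocks $z\in\{0,1\}^L$ with the parameter $\pi$ of Lemma 3.

Traverse the binary tree of depth $N$ depth first, visiting $\nu0$ before $\nu1$. As before, the simulation of the strategies of complexity at most $\alpha$ advances only at the leaves. A node $\nu$ of depth $i$ receives a distribution $P_\nu$ on sequences $y$ of $i$ blocks. Let $\#\nu$ be the number of zeros in $\nu$.

- $P_{\nu0}$ appends to $y\sim P_\nu$ an independent block with distribution $\mu$.
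- On entering $\nu1$, let $A(y,z)$ and $A'(y,z)$ be the sums of $w_S(y)$ and of $w_S(yz)$, respectively, over the strategies that have by now passed $yz$. For each $y$ find a block $\xi(y)$ such that
$$(A-A')(y,\xi(y))\ge\int(A-A')(y,z)\,\mu(dz)-\delta_0.$$
Then $P_{\nu1}$ is the distribution of $y\xi(y)$ for $y\sim P_\nu$.
- At a leaf $\nu$, call $y$ *covered* once some $S$ has passed it and is found to satisfy $\mathrm{Loss}_S(y)<bL\,\#\nu+\gamma'$. Wait until the covered sequences have $P_\nu$-probability greater than $1/2$.

Suppose that the traversal ends. Let $\Phi(\nu)$ be the $P_\nu$-expectation of the sum of $w_S(y)$ over the strategies that have passed $y$ when we finally leave $\nu$.

Let $\nu$ be an inner node, and let $\bar A$ be the expectation of $A$ under $P_\nu\times\mu$. The expectation of $A'$ is $\Phi(\nu0)$. Weights do not increase along a sequence, so the choice of $\xi$ gives
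$$\Phi(\nu1)\le\Phi(\nu)-\bar A+\Phi(\nu0)+\delta_0.\tag{14}$$

Let $\ell$ be the loss of $S$ on the last block of $yz$, and put $G=e^{\eta(bL-\ell)}$. Then
$$w_S(yz)=u\,w_S(y)\,G^\theta\le u\,w_S(y)(1+\theta G).$$
Complete $S$ arbitrarily where it has not halted, and apply Lemma 3 $L$ times. This shows that the $\mu$-integral of $G$, over those $z$ for which $S$ has passed $yz$, is at most $1$. Hence
$$\Phi(\nu0)\le u\bigl(\bar A+\theta\,\Phi(\nu)\bigr).$$
Eliminating $\bar A$ from (14), we obtain
$$\Phi(\nu1)+(u^{-1}-1)\Phi(\nu0)\le(1+\theta)\Phi(\nu)+\delta_0.$$

The numbers $(u^{-1}-1)^{\#\nu}$ sum to $u^{-i}$ over the nodes of depth $i$. By induction on the depth,
$$\sum_{\text{leaves }\nu}(u^{-1}-1)^{\#\nu}\,\Phi(\nu)\le(1+\theta)^N2^{\alpha+1}.$$
At each leaf $\Phi(\nu)\ge\frac12u^{\#\nu+\gamma'/(bL)}$. So the left side is at least $\frac12(2-u)^Nu^{\gamma'/(bL)}$. Taking logarithms gives
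$$N\bigl(\log(2-u)+\varepsilon\log u-o(1)\bigr)\le\alpha+2,$$
which contradicts (13) for large $n$.

Thus we wait forever at some leaf $\nu$. Let $X$ be the set of sequences in the support of $P_\nu$ that are never covered, padded with zeros to length $n$. They have $P_\nu$-probability at least $1/2$. The construction up to this leaf is determined by $N+O(\log n)$ bits. By the maximality of $M$,
$$M(X)\ge2^{-N-O(\log n)}.$$

The same bits describe a total strategy that predicts neutrally on the noise blocks, predicts the chosen blocks $\xi$ on the others, and predicts $0$ on the padding. By (2), every $x\in X$ has
$$KG(x)\le bL\,\#\nu+O(\alpha).$$
Every partial strategy of complexity at most $\alpha$ loses at least $bL\,\#\nu+\gamma'$ on $x$. Since $\alpha=o(\gamma'-\gamma)$, we have $X\subseteq E^n_{\alpha,\gamma}$ for large $n$. Now let $\delta\to0$. $\square$

## A Appendix

### A.1 Rounding of predictions

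Let $(s_0,s_1)\in\mathcal C$ have non-negative coordinates, given with any required accuracy, and let $0<\delta<1$ be rational. Mix this point with the points of the predictions $0$ and $1$, giving each of them weight $\delta/2$. By (i) and (iii), some $p$ satisfies
$$e^{-\eta\lambda(\omega,p)}>(1-\delta)s_\omega\qquad(\omega=0,1).$$
By continuity a rational $p$ does so too, and it can be found by search.

At trial $i$ use $\delta=\delta_i$, where $\prod_i(1-\delta_i)\ge e^{-\eta}$. The total loss then grows by at most $1$. This applies to real-valued strategies, to the mixtures formed by the aggregating algorithm, and to the neutral point $s_0=s_1=e^{-\eta b}$.

### A.2 A distribution against which nothing can be gained

**Lemma 3** *There is a computable $\pi\in[0,1]$ such that, for all $p$ and all $0<\zeta\le\eta$,*
$$(1-\pi)e^{-\zeta\lambda(0,p)}+\pi e^{-\zeta\lambda(1,p)}\le e^{-\zeta b}.$$

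*Proof.* By (ii), the convex set $\mathcal C$ does not meet the open quadrant $s_0,s_1>e^{-\eta b}$. A separating line has a non-negative normal, which we normalise to $(1-\pi,\pi)$. This gives the inequality for $\zeta=\eta$. Jensen's inequality gives it for smaller $\zeta$.

The values of $\pi$ that work for $\zeta=\eta$ form a closed interval whose complement is effectively open. This interval either contains a rational number or consists of a single point, which is then computable. $\square$
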